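\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\alldiff}{\mbox{\sc AllDifferent}\xspace}
\newcommand{\gcc}{\mbox{\sc GCC}\xspace}
\newcommand{\match}{\mathrm{Match}}
\newcommand{\til}{\mathrm{til}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}

\title{Small Decompositions of \alldiff\\ Reduce to a Single Primitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decompositions of the \alldiff constraint into arbitrary monotone
propagators. The cost of a decomposition is its size times its number of
propagation rounds. We prove that every decomposition on $n$ variables of cost
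at most $2^{cn^{1/40}}$, for a constant $c>0$, contains one primitive that
already solves the problem on a smaller scale. On $\lfloor n^{1/40}\rfloor$
variables, dis-entailment is decided by a majority vote among non-communicating
copies of this primitive, whose inputs are (weighted) monotone DNFs of size
polynomial in the cost. We also prove that monotone span programs for bipartite
perfect matching need size $2^{\Theta(n)}$ over every field. It follows that
\alldiff needs cost $2^{\Omega(n^{1/40})}$ even if a decomposition may combine
clauses, Gaussian elimination over any fields, and bounds propagation of linear
and bounded arity constraints on arbitrarily large domains. The results need no
complexity assumption. They concern propagation, not clause learning.
\end{abstract}

\section{Introduction}

A solver can implement a global constraint with a dedicated algorithm, or it can
assemble the constraint from propagators that it already has. Bessiere,
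Katsirelos, Narodytska and Walsh \cite{BKNW} determined the limits of the second
approach when the building blocks are clauses. Small decompositions into
conjunctive normal form (CNF) correspond to small monotone circuits, so
Razborov's lower bound for perfect matching \cite{Raz85} excludes a polynomial
size decomposition of \alldiff. That bound has since been made exponential
\cite{CGRSS}.

Solvers, however, have stronger building blocks than clauses. CSP solvers
propagate bounds on large integer domains. Some SAT solvers propagate systems of
parity constraints by Gaussian elimination \cite{SNC}, which itself has no small
CNF decomposition \cite{GK}. This leads to the question of what more expressive
primitives can achieve. It was raised for large domains in \cite{BKNW}, and
Bailleux and Boufkhad \cite{BB} proposed to compare arbitrary constraints in
this way. The arguments of \cite{Raz85,CGRSS} do not settle it for \alldiff.
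They use test inputs that one system of parity constraints can tell apart
\cite{BGW}. Sheshadri \cite{She} recently proved lower bounds for monotone
circuits with linear programming and span program gates, but the bound that
covers span programs is for a clique function.

Our main result applies to every choice of primitives. We show that a small
decomposition of \alldiff cannot owe its strength to the interaction of its
propagators. One of them must already decide a polynomially smaller instance of
\alldiff, given DNFs as inputs and followed by a majority vote
(Theorem~\ref{thm:main} and Corollary~\ref{cor:one}). To rule out a library of
primitives, it is therefore enough to rule out each primitive separately, with
no need to analyse a fixpoint.

We then rule out Gaussian elimination. We prove that monotone span programs for
bipartite perfect matching have size $2^{\Theta(n)}$ over every field
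(Theorem~\ref{thm:span}). The best earlier lower bound that we know of is
$n^{\Omega(\log n)}$, which follows from the bound for directed connectivity in
\cite{PR}. Together, the two theorems give an exponential lower bound for
decompositions that mix clauses, linear algebra and bounds propagation
(Corollary~\ref{cor:lower}). In particular, large domains do not help such
decompositions, as predicted in \cite{BKNW}, unless propagation runs for
exponentially many rounds.

\section{Background}

\paragraph{CSP.}
The constraint $\alldiff(X_1,\ldots,X_n)$ requires its variables to take
distinct values. We take the values to be $1,\ldots,n$. The current domains form
a bipartite graph, with a \emph{left} vertex for each variable, a \emph{right}
vertex for each value, and an edge for each literal $X_i=j$ that has not been
removed. The constraint has a solution iff this graph has a perfect matching
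\cite{Regin}. Otherwise it is \emph{dis-entailed}. We write $\match_n(G)$ for
the monotone Boolean function that is 1 iff $G$ has a perfect matching. A
propagator that enforces domain consistency detects dis-entailment, so it
suffices to prove lower bounds for the latter task.

\paragraph{Matchings and cuts.}
We identify a graph with its set of edges, and write $V(M)$ for the set of
vertices of a matching $M$. A \emph{cut} is a set $C$ of vertices. The graph
$G_C$ has every edge except those that join a left vertex in $C$ to a right
vertex outside $C$. If $C$ has more left than right vertices, then $G_C$ has no
perfect matching. Conversely, by Hall's theorem, a graph with no perfect
matching is contained in $G_C$ for a cut with exactly one more left vertex than
right vertices. A uniformly random perfect matching on $N+N$ vertices contains
$i$ given edges with probability at most $(N-i)!/N!\le(e/N)^i$.

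\paragraph{Monotone circuits.}
A \emph{general monotone circuit} is a directed acyclic graph in which each node
has a finite \emph{range} of real numbers. Input nodes are Boolean. Every other
node is a \emph{gate}, which applies an arbitrary non-decreasing function from
the product of the ranges of its children to its own range. There is no limit on
the fan-in of a gate or on the complexity of its function. Constants are gates
of fan-in 0. The size is the number of nodes, including inputs. With fan-in 2,
these are the monotone real circuits of \cite{Pud}.

\paragraph{Span programs.}
A \emph{monotone span program} over a field $\F$ is a list of vectors, each
labelled with an input variable, and a target vector \cite{KW}. It accepts iff
the target is spanned by the vectors whose labels are 1. Its size is the length
of the list. We work with the following measure, which comes from the rank
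method of Razborov and G\'al \cite{Raz90,Gal}.

\begin{definition}[Tiling]
A tiling of a monotone Boolean function $f$ over $\F$ is an identity
\[
 \sum_{i=1}^{t}u_i(x)\,v_i(y)=1
 \qquad\text{for all }x\in f^{-1}(1),\ y\in f^{-1}(0),
\]
where $u_i$ and $v_i$ take values in $\F$, and each term has a label $j$ such
that the term is non-zero only if $x_j=1$ and $y_j=0$. The least possible $t$ is
$\til_\F(f)$.
\end{definition}

A span program of size $t$ gives a tiling with $t$ terms. Let $u_i(x)$ be the
coefficients that express the target on input $x$. Let $v_i(y)$ be the value on
the $i$th vector of a linear functional that is 1 on the target and 0 on the
vectors available under $y$.

The disjunction of $t$ variables has a tiling with $t$ terms, which selects the
first 1 of $x$. The conjunction has one that selects the first 0 of $y$.
Multiplying each term of a tiling of $g$ by a tiling of the argument that labels
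it gives
\begin{equation}\label{eq:compose}
 \til_\F\bigl(g(h_1,\ldots,h_r)\bigr)\le\til_\F(g)\cdot\max_j\til_\F(h_j).
\end{equation}
The same substitution shows that a monotone formula with $t$ leaves has a tiling
with $t$ terms. In particular, majority has tilings of polynomial size over
every field \cite{Val}.

\section{Properties of general decompositions}

In this section, we define decompositions into arbitrary primitives and convert
them to circuits.

The state of a solver is a \emph{store}, a vector whose coordinates range over
finite sets of numbers. A domain given in extension has one bit for each
literal, which is 1 while the literal is present. An interval domain has two
coordinates, its upper bound and its negated lower bound. Pruning thus always
decreases coordinates.

\begin{definition}[Propagator]
A \emph{rule} for a coordinate is a non-decreasing function from some
coordinates of the store to the range of that coordinate. A \emph{propagator},
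or \emph{primitive}, is a set of rules. A \emph{round} of propagation replaces
each coordinate by the minimum of its value and the values of all the rules for
it.
\end{definition}

Any monotone propagator in the usual sense has this form, with one rule for each
coordinate that it may change.

\begin{definition}[Decomposition]
A decomposition of \alldiff with $R\ge1$ rounds is a set of propagators over
$X_1,\ldots,X_n$, whose domains are given in extension, and over auxiliary
variables with fixed initial domains. For all domains of $X_1,\ldots,X_n$, some
domain must be empty after $R$ rounds if and only if the constraint is
dis-entailed. The \emph{size} is the number of coordinates plus the total size
of the propagators, where the size of a propagator is at least the number of its
rules and their arguments. The \emph{cost} is the size times $R$.
\end{definition}

We do not charge for the magnitude of numbers. By monotonicity, $R$ rounds prune
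at least as much as any schedule of $R$ propagator calls, and no more than the
fixpoint. If all domains are given in extension, each round before the fixpoint
removes a literal. We may then take $R$ to be at most the size, so a lower bound
on cost gives a lower bound on size, up to a square root.

\begin{example}\label{ex:bounds}
Consider $Z\le a_1Y_1+\cdots+a_rY_r$ with positive coefficients on interval
variables. Bounds propagation limits the upper bound of $Z$ by a weighted sum of
the upper bounds of the $Y_i$, and has a similar rule for each lower bound of a
$Y_i$. Each rule is computed by $O(r)$ gates of fan-in at most 2, which scale,
add and round. Negative coefficients just exchange the two bounds of a variable.
\end{example}

\begin{example}\label{ex:gauss}
A \emph{Gaussian rule} over $\F$ is given by a list of linear equations over
$\F$. Each equation is either always active, or is attached to a literal and
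becomes active when that literal is removed. The rule has value 1 if the active
equations are consistent, and 0 otherwise. We count the equations in its size.
To enforce domain consistency on a system of parity constraints, attach the
equation $Y=1-b$ to each literal $Y=b$. In the rule for the literal $Y=b$, the
system itself and the equation $Y=b$ are always active.
\end{example}

\begin{lemma}\label{lem:circuit}
A decomposition of \alldiff of cost $S$ gives a general monotone circuit of size
$O(S)$ for $\match_n$, in which every gate is a rule or has fan-in at most 2.
\end{lemma}

\begin{proof}
We unroll propagation into layers, as in \cite{BKNW}. Each layer has one gate
for each rule, and binary minimum gates that compute the next store. After $R$
layers, gates of fan-in at most 2 check that every domain in extension has a
literal, and that the two coordinates of every interval have a non-negative sum.
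\end{proof}

\section{Reduction to a single gate}

We now prove the main result. It is stated in terms of the following
generalization of a monotone DNF.

\begin{definition}[Weighted DNF]
A weighted DNF $D$ is a list of sets of edges, called \emph{terms}, which
includes the empty set. Each term has a real weight, and $D(G)$ is the largest
weight of a term contained in $G$. An \emph{$L$-test} of a gate $g$ is a Boolean
function of the form
\[
 G\mapsto\bigl[\,g(D_1(G),\ldots,D_r(G))>\tau\,\bigr],
\]
where $\tau$ is a number and each $D_i$ is a weighted DNF with at most $L$
terms, whose weights lie in the range of the $i$th child of $g$.
\end{definition}

For a Boolean child, $D_i$ is an ordinary monotone DNF. A \emph{projection}
replaces each edge variable by a constant or by another edge variable.
Projections of $L$-tests are $L$-tests.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large and $q=\lfloor n^{1/40}\rfloor$. If a general
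monotone circuit of size $s\le2^q$ computes $\match_n$, then it has a gate $g$
such that $\match_q$ is the majority of $O(q^2)$ functions, each an
$s^{81}$-test of $g$.
\end{theorem}

The proof has two parts. First we find a test of one gate that accepts a well
spread family of matchings and rejects a family of cuts. Both families may be
exponentially small fractions of the whole (Lemma~\ref{lem:approx}). We then
show that any monotone function with this weak property decides every small
instance, once the instance is hidden at random in a large graph
(Lemma~\ref{lem:embed}).

By fixing a perfect matching on the surplus vertices and deleting their other
edges, we may assume $n=q^{40}$. For the rest of this section we set
\[
 K=q^2,\qquad k=q^{11},\qquad p=k/n,
\]
and $o(1)$ refers to $q\to\infty$. We write $\mu$ for the measure on cuts that
includes each vertex independently with probability $p$.

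A random set $P$ is \emph{$\sigma$-spread} if $\Pr[B\subseteq P]\le\sigma^{|B|}$
for all $B$ \cite{ALWZ}. A non-empty family is $\sigma$-spread if a uniformly
random member is. We repeatedly use a standard observation. If $B$ is maximal
under inclusion subject to $\Pr[B\subseteq P]\ge\sigma^{|B|}$, then
$P\setminus B$, conditioned on $B\subseteq P$, is $\sigma$-spread. We call such
a set $B$ a \emph{$\sigma$-core}.

The \emph{link} of a family $\calY$ at $B$ is
$\calY_B=\{C\setminus B: B\subseteq C\in\calY\}$. For a family of cuts, we
measure the link on the vertices outside $B$. If all cuts in $\calY$ have the
same size, then
\begin{equation}\label{eq:link}
 \mu(\calY_B)=\mu(\calY)\,p^{-|B|}\Pr_{C\in\calY}[B\subseteq C].
\end{equation}

\begin{definition}[Weak separator]\label{def:weak}
Let $n-q\le N\le n$. A monotone Boolean function $F$ of graphs on $N+N$ vertices
is a weak separator if both of the following hold.
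\begin{itemize}
\item $F(\pi)=1$ for all $\pi$ in a $(3q/n)$-spread family $\calX$ of at least
$2^{-q}N!$ perfect matchings.
\item $F(G_C)=0$ for all $C$ in a family $\calY$ with $\mu(\calY)\ge2^{-K}$.
All cuts in $\calY$ have $k'+d$ left and $k'$ right vertices, for some fixed
$1\le d\le q$ and $k-q\le k'\le k$.
\end{itemize}
\end{definition}

The first part of the proof uses the method of approximations \cite{Raz85}, with
exceptional inputs discarded gate by gate as in \cite{GGKS}. Lists of weighted
terms are also used as approximators in \cite{She}. The difference here is that
we assume nothing about the gates.

\begin{lemma}\label{lem:approx}
Under the hypotheses of Theorem~\ref{thm:main}, some $s^{81}$-test of some gate
is a weak separator.
\end{lemma}

\begin{proof}
Let $w=\lfloor\log s/\log q\rfloor$. As $n^2\le s\le 2^q$, we have
$1\le w\le q-1$. A \emph{pattern} is a pair $(M,\rho)$, where $M$ is a matching
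with at most $w$ edges and $\rho\subseteq V(M)$ contains the right end of each
edge of $M$ whose left end it contains. For such a matching, $M\subseteq G_C$
iff $(M,C\cap V(M))$ is a pattern. There are at most
$(4n^2+1)^w\le q^{81w}\le s^{81}$ patterns. We write $h(G)$ for the value of
node $h$ on input $G$.

We start with all cuts that have $k+1$ left and $k$ right vertices. Their
measure is $\Omega(1/n^2)$. We process the nodes in topological order,
discarding cuts as we go. For a node $h$ and a pattern $(M,\rho)$, let
$\calY(h,M,\rho)$ be the set of cuts $C$ with $C\cap V(M)=\rho$ that were not
discarded at earlier nodes. Let $\tau(h,M,\rho)$ be the least $\tau$ such that
\begin{equation}\label{eq:quantile}
 \mu\{C\in\calY(h,M,\rho): h(G_C)\le\tau\}\ge2^{-K},
\end{equation}
or $\infty$ if there is none. Then, for all patterns, discard the cuts
$C\in\calY(h,M,\rho)$ with $h(G_C)<\tau(h,M,\rho)$.

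Each node and pattern discards measure less than $2^{-K}$. The total is at most
$s^{82}2^{-K}=o(1/n^2)$. Moreover, only a fraction $2w(k+1)/n=o(1)$ of the
initial cuts can meet $V(M)$. Hence $\tau(h,M,\emptyset)$ is finite. Let $D_h$
be the weighted DNF whose terms are the matchings $M$ with at most $w$ edges,
with weights $\min_\rho\tau(h,M,\rho)$. Every weight is a value that $h$ takes
on $G_C$ for an initial cut $C$. By construction,
\begin{equation}\label{eq:under}
 D_h(G_C)\le h(G_C)\quad\text{for every cut $C$ that remains after $h$ is processed.}
\end{equation}

Say that $h$ \emph{errs} on a perfect matching $\pi$ if $h(\pi)>D_h(\pi)$.
Constants never err. Nor does the input node for an edge, since its weights are
non-negative and the term consisting of that edge has weight 1. The output errs
on every $\pi$, since all its weights are 0. So there is a gate $g$ that is the
first node to err on each member of a family $\calE$ of at least $n!/s$ perfect
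matchings.

Let $M$ be a $(3q/n)$-core of $\calE$. Then
$(3q/n)^{|M|}\le s(e/n)^{|M|}$, so $|M|\le w$. The link $\calX=\calE_M$ is
$(3q/n)$-spread. With $N=n-|M|$, it has at least
$(3q/n)^{|M|}n!/s\ge N!/s$ members.

Choose $\rho$ so that $\tau=\tau(g,M,\rho)$ is the weight of $M$ in $D_g$. Let
$h_1,\ldots,h_r$ be the children of $g$, and let
\[
 F=\bigl[\,g(D_{h_1},\ldots,D_{h_r})>\tau\,\bigr].
\]
Suppose $M\subseteq\pi\in\calE$. No child errs on $\pi$, and
$g(\pi)>D_g(\pi)\ge\tau$. By monotonicity, $F(\pi)=1$. Next, let $C$ belong to
the set in \eqref{eq:quantile} for $(g,M,\rho)$. Then \eqref{eq:under} holds for
every child and $g(G_C)\le\tau$, so $F(G_C)=0$.

Finally, set the edges of $M$ to 1 and the other edges that meet $V(M)$ to 0.
The resulting projection of $F$ accepts $\calX$. For each cut $C$ just
considered we have $M\subseteq G_C$, so the projection rejects the graph of the
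cut $C\setminus\rho$ on the remaining vertices. These smaller cuts have measure
at least $2^{-K}$. If $\rho$ has $a$ left and $b$ right vertices, then
$a\le b\le w$, and we may take $k'=k-b$ and $d=1+b-a$.
\end{proof}

For the second part we need four probabilistic facts. The first says that
forcing a spread set of vertices into a random cut has little effect, even on a
rare event.

\begin{lemma}\label{lem:mix}
Let $P$ be a $\sigma$-spread random set of at most $a$ vertices, $a\ge1$, and
suppose $\eta=\sqrt{8Ka^2\sigma/p}\le1/2$. Let $C\sim\mu$ be independent of $P$.
Then every Boolean function $f$ of cuts satisfies
\[
 \bigl|\E f(C\cup P)-\E f(C)\bigr|\le3\eta\max\{\E f(C),\,2^{-K}\}.
\]
\end{lemma}

\begin{proof}
Let $\xi_v=[v\in C]/p-1$ and $\xi_B=\prod_{v\in B}\xi_v$. Then $\E\xi_v=0$ and
$\E|\xi_v|^t\le p^{1-t}$ for $t\ge2$. The density of $C\cup P$ with respect to
$\mu$ is
\[
 Z=\E_P\prod_{v\in P}(1+\xi_v)=1+\sum_{j=1}^aZ_j,
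 \qquad Z_j=\sum_{|B|=j}\Pr[B\subseteq P]\,\xi_B .
\]
Expand $\E Z_j^{2K}$ as a sum over sequences $B_1,\ldots,B_{2K}$. Let $t_i$ be
the number of vertices of $B_i$ that occur in earlier sets, and $T=\sum_it_i$.
The expectation of $\prod_i\xi_{B_i}$ vanishes unless every vertex that occurs
does so at least twice. In that case $T\ge Kj$, and the expectation is at most
$p^{-T}$ in absolute value.

Given the earlier sets and $t_i$, there are at most $(2Ka)^{t_i}$ choices for
the repeated part of $B_i$. For each choice, the sum of $\Pr[B_i\subseteq P]$
over its completions is at most $\sigma^{t_i}a^{j-t_i}$. There are at most
$(j+1)^{2K}\le4^{Kj}$ sequences $(t_i)$. As $2Ka\sigma/p\le1$, we obtain
\[
 \E Z_j^{2K}\le4^{Kj}\max_{T\ge Kj}\,(2Ka\sigma/p)^Ta^{2Kj-T}\le\eta^{2Kj}.
\]
Thus $\|Z-1\|_{2K}\le\sum_{j\ge1}\eta^j\le2\eta$. Write
$\alpha=\max\{\E f(C),2^{-K}\}$. By H\"older's inequality,
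$|\E[f\cdot(Z-1)]|\le2\eta\,\alpha^{1-1/(2K)}\le2\sqrt2\,\eta\alpha$.
\end{proof}

We deduce that a spread family of cuts usually remains spread when we pass to a
random link.

\begin{lemma}\label{lem:stable}
Let $\calY$ be a $2p$-spread family of cuts of equal size, on at most $2n$
vertices, with $\mu(\calY)\ge2^{-K}$. Let $P$ be a $(4q^3/n)$-spread random set
of at most $4q^2$ vertices. With probability $1-o(1)$, the link $\calY_P$ is
non-empty and $2^{45}p$-spread.
\end{lemma}

\begin{proof}
Let $\sigma=4q^3/n$. Lemma~\ref{lem:mix} applies to any $q\sigma$-spread set of
at most $4q^2$ vertices, with $\eta^2=512/q=o(1)$. Note that
$\mu(\calY_B)=\Pr[C\cup B\in\calY]$ for $C\sim\mu$.

First, $\mu(\calY_P)\ge\mu(\calY)/2$ with probability at least $1-1/q$.
Otherwise $P$, conditioned on the opposite inequality, would be
$q\sigma$-spread and would contradict Lemma~\ref{lem:mix}.

Next fix a set $U$ of $u\ge1$ vertices. We claim that the event
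\begin{equation}\label{eq:heavy}
 \mu(\calY_{P\cup U})>2^{43u+1}\mu(\calY)
\end{equation}
has probability less than $q^{-42u}$. Suppose not. Condition $P$ on this event,
and let $B$ be a $q\sigma$-core of the result. Then
$(q\sigma)^{|B|}\le q^{42u}\sigma^{|B|}$, so $|B|\le42u$. Since $\calY$ is
$2p$-spread, \eqref{eq:link} gives $\mu(\calY_{B\cup U})\le2^{43u}\mu(\calY)$.
Condition also on $B\subseteq P$, and apply Lemma~\ref{lem:mix} to
$P\setminus B$ and $f(C)=[C\cup B\cup U\in\calY]$. The conditional mean of
$\mu(\calY_{P\cup U})$ is at most $(1+3\eta)2^{43u}\mu(\calY)$. This contradicts
\eqref{eq:heavy} and proves the claim.

As $\sum_{u\ge1}(2n)^uq^{-42u}=o(1)$, with probability $1-o(1)$ the first
inequality holds and \eqref{eq:heavy} fails for every $U$. Then
$\mu(\calY_{P\cup U})\le2^{45|U|}\mu(\calY_P)$ for every $U$, and
\eqref{eq:link} completes the proof.
\end{proof}

The next two lemmas concern a random matching with about $k^3$ edges. It is
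large enough to contain a cut from a spread family. It is also small enough to
extend to a member of a large family of perfect matchings.

\begin{lemma}\label{lem:cover}
Suppose each side has between $n/2$ and $n$ vertices. Let $\calY$ be a
$2^{45}p$-spread family of cuts, each with $j$ vertices on either side, where
$1\le j\le k$. With probability $1-o(1)$, a uniformly random matching $Q$ with
$k^3$ edges has a subset $Q'$ with $V(Q')\in\calY$.
\end{lemma}

\begin{proof}
We use the second moment method. Let the sides have sizes $N_1,N_2$ and let
$\theta=k^3/(N_1N_2)$. Since $k^2=o(k^3)$ and $k^2=o(n)$, a given matching with
$i\le2k$ edges lies in $Q$ with probability $(1\pm o(1))\theta^i$, uniformly in
$i$.

Draw $M_1$ by choosing a uniform cut in $\calY$ and a uniform perfect matching
of its vertices. Let $M_2$ be an independent copy. As sets of edges, these are
$\sigma$-spread for $\sigma=2^{90}p^2e/j$. Let
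$W(Q)=\Pr_{M_1}[M_1\subseteq Q]$. Then $\E W=(1\pm o(1))\theta^j$ and
\[
 \E W^2\le(1+o(1))\,\theta^{2j}\,\E\,\theta^{-|M_1\cap M_2|}.
\]
For fixed $M_1$, the last expectation is at most
\[
 \sum_{B\subseteq M_1}\theta^{-|B|}\Pr[B\subseteq M_2]
 \le(1+\sigma/\theta)^j\le\exp(2^{90}e\,p^2/\theta)=1+o(1),
\]
because $p^2/\theta\le1/k$. Hence $\Pr[W>0]\ge(\E W)^2/\E W^2=1-o(1)$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $\calX$ be a family of at least $e^{-\kappa}N!$ perfect matchings on $N+N$
vertices. A uniformly random matching with $t\le N/2$ edges extends to a member
of $\calX$ with probability at least $1-4t\kappa/N$.
\end{lemma}

\begin{proof}
Carlen, Lieb and Loss \cite{CLL} proved that
$\E\prod_if_i(\pi(i))\le\prod_i(\E f_i^2)^{1/2}$ for non-negative functions
$f_i$ on $\{1,\ldots,N\}$, where the permutation $\pi$ and the arguments on the
right are uniform. Write $\delta(\cdot)$ for relative entropy with respect to
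the uniform distribution. For an arbitrary random permutation $\pi$, take
$f_i^2$ to be the density of $\pi(i)$. The variational formula for relative
entropy then gives the known inequality
\begin{equation}\label{eq:cll}
 \sum_i\delta(\pi(i))\le2\,\delta(\pi).
\end{equation}

Let $\pi$ be uniform in $\calX$, so $\delta(\pi)\le\kappa$. Reveal its edges at
$t$ distinct random left vertices, one at a time. By the chain rule, the part
still hidden after $i$ steps has conditional relative entropy at most $\kappa$
on average. By \eqref{eq:cll}, the next edge contributes at most $2\kappa/(N-i)$
on average. The $t$ revealed edges therefore have relative entropy at most
$4t\kappa/N$, averaged over the choice of left vertices. A distribution with
relative entropy $\delta$ is supported on at least a fraction
$e^{-\delta}\ge1-\delta$ of its space, and the lemma follows.
\end{proof}

We can now hide a small instance inside a weak separator.

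\begin{lemma}\label{lem:embed}
For every weak separator $F$ there is a random projection $H\mapsto G(H)$ such
that, for every graph $H$ on $q+q$ vertices, $F(G(H))=\match_q(H)$ with
probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $\calX,\calY,k',d$ be as in Definition~\ref{def:weak}, and let $A$ be a
$2p$-core of $\calY$. By \eqref{eq:link}, $\mu(\calY_A)\ge2^{|A|-K}$. Thus
$|A|\le K$, and $\calY_A$ satisfies the hypotheses of Lemma~\ref{lem:stable}.

Let $H^+$ consist of $d$ disjoint copies of $H$ and $dq$ isolated edges. We
construct $G(H)$ as follows.
\begin{enumerate}
\item Draw $\pi$ uniformly from $\calX$. Let $M$ be the set of its edges that
meet $A$.
\item Place $H^+$ and a further matching $Q$ with $k^3$ edges outside $V(M)$,
using a uniformly random injection of their vertices that preserves sides.
\item Let $G(H)$ consist of $M$, $Q$, $H^+$, and all edges at those left
vertices that belong to none of these three graphs.
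\end{enumerate}
The random choices do not depend on $H$, and for fixed choices this is a
projection.

Suppose that $H$ has a perfect matching, and fix a perfect matching $M_H$ of
$H^+$ before making the random choices. Partition all perfect matchings by their
edges meeting $A$. The classes in which $\calX$ has density less than $2^{-2q}$
hold at most a fraction $2^{-q}$ of $\calX$. So with probability $1-o(1)$, the
link $\calX_M$ has density at least $2^{-2q}$. Given $M$, the matching
$Q\cup M_H$ is uniform outside $V(M)$, and it has at most $2q^{33}$ edges. By
Lemma~\ref{lem:extend}, with probability $1-o(1)$ some $\pi'\in\calX$ contains
$M\cup Q\cup M_H$. Step 3 supplies all the other edges of $\pi'$. Hence
$\pi'\subseteq G(H)$ and $F(G(H))=1$.

Suppose instead that $H$ has no perfect matching. For some $i<q$, it has $i+1$
left vertices whose neighbours lie in a set of $i$ right vertices. Take these
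vertices in each copy of $H$, and add the ends of $d(q-i)$ isolated edges. This
gives a set $C_H$ of $dq+d$ left and $dq$ right vertices, which contains all
neighbours in $H^+$ of its left vertices. We fix it before making the random
choices, and put
\[
 P=(V(M)\setminus A)\cup C_H .
\]
Then $|P|\le K+3q^2=4q^2$. A set $B_1$ lies in $V(M)\setminus A$ only if $\pi$
matches each of its vertices into $A$. This has probability at most
$(K\cdot3q/n)^{|B_1|}$. Given $M$, a set $B_2$ lies in $C_H$ with probability at
most $(4q^2/n)^{|B_2|}$. Summing over the partitions of a set into $B_1$ and
$B_2$ shows that $P$ is $(4q^3/n)$-spread.

By Lemma~\ref{lem:stable}, with probability $1-o(1)$ the link $\calY_{A\cup P}$
is non-empty and $2^{45}p$-spread. As $A\cup P=V(M)\cup C_H$, its members have
exactly $k'-|M|-dq\ge1$ vertices on either side. Given $M$ and the position of
$C_H$, the matching $Q$ is uniform outside $A\cup P$. By Lemma~\ref{lem:cover},
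with probability $1-o(1)$ there is $Q'\subseteq Q$ such that
\[
 C=V(M)\cup C_H\cup V(Q')\in\calY .
\]
In $G(H)$, a left vertex of $M$ or of $Q'$ has only its matching edge, and a
left vertex of $C_H$ has only its edges in $H^+$. All these edges end in $C$.
Hence $G(H)\subseteq G_C$ and $F(G(H))=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:embed} to the test given by Lemma~\ref{lem:approx}, and
draw $O(q^2)$ independent projections. There are $2^{q^2}$ graphs $H$. By the
Chernoff bound and a union bound, for some choice of projections the majority is
correct on all of them.
\end{proof}

\section{Primitives that cannot decompose \alldiff}

To apply Theorem~\ref{thm:main}, we need a lower bound for a single primitive.
The next theorem provides one for linear algebra.

\begin{theorem}\label{thm:span}
Over every field $\F$, $\til_\F(\match_n)\ge2^{\Omega(n)}$, with a constant that
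does not depend on $\F$. Hence the smallest monotone span program for
$\match_n$ has size $2^{\Theta(n)}$.
\end{theorem}

We reduce from the functional pigeonhole principle on a bipartite graph
$\Gamma$ of pigeons and holes. This CNF has a variable $z_e$ for each edge. Its
clauses say that each pigeon has at least one and at most one true edge, and
that each hole has at most one. Mik\v{s}a and Nordstr\"om \cite{MN} proved the
following. Suppose pigeons have degree at most $\ell$, and for every set $U$ of
at most $r$ pigeons there are at least $|U|$ holes with exactly one neighbour in
$U$. Then, over any field, a polynomial calculus refutation of this CNF has
degree greater than $r/(2\ell)$.

The rank calculation below is a case of the lifting of Nullstellensatz degree by
Pitassi and Robere \cite{PR}, with the equality gadget of de Rezende et al.\
\cite{dR}. We give it in full. What we add is the embedding of the lifted
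formula into perfect matching.

\begin{proof}[Proof of Theorem~\ref{thm:span}]
For suitable constants $\ell$ and $\alpha>0$, a random graph with $N$ pigeons of
degree $\ell$ and $\lfloor N/4\rfloor$ holes has the above property with
$r=\alpha N$, with positive probability for all large $N$. Split each hole into
as few holes of degree at most $\Delta=4\ell$ as possible. This preserves the
property and leaves at most $N/2$ holes. Call the result $\Gamma$, and its edge
set $E$. The formula has no refutation of degree $D$, for some integer
$D\ge\varepsilon|E|$ and an absolute constant $\varepsilon>0$.

Call a partial assignment \emph{bad} if it falsifies a clause. The constant 1 is
not a linear combination of indicators of bad assignments to at most $D$
variables, since that would be a refutation of degree at most $D$. So there is a
function $\psi:\{0,1\}^E\to\F$ whose values sum to 1, and sum to 0 over the
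extensions of each such bad assignment.

Let $\phi$ be the multilinear polynomial with $\phi(z)=(-1)^{|z|}\psi(z)$. Fix
an assignment $\beta$ to $J\subseteq E$. By M\"obius inversion, the coefficient
of $\prod_{e\in I}z_e$ in $\phi|_\beta$ is, up to sign, the sum of $\psi$ over
the extensions of $\beta$ that are 0 outside $I\cup J$. This has two
consequences. The coefficient of $\prod_{e\in E}z_e$ in $\phi$ is $\pm1$. And if
$\beta$ is bad, every monomial of $\phi|_\beta$ has degree less than $|E|-D$.

Fix a constant integer $m$ with $m^\varepsilon\ge8$. For $x,y\in[m]^E$, let
$z(x,y)$ have a 1 exactly where $x$ and $y$ differ. Define a matrix by
$\Phi[x,y]=\phi(z(x,y))$. Expanding $\phi$ in the variables $1-z_e$ writes
$\Phi$ as a combination of tensor products of identity and all-ones matrices.
On tensor products of vectors with sum zero, only the top term survives, and it
acts as plus or minus the identity. Therefore
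\begin{equation}\label{eq:high}
 \operatorname{rank}\Phi\ge(m-1)^{|E|}\ge(m/2)^{|E|}.
\end{equation}
Call a submatrix a \emph{bad block} if it is obtained by fixing $x$ and $y$ on a
set $J$ so that $z(x,y)$ is bad on $J$. A monomial of degree $i$ gives a matrix
of rank at most $m^i$. So each bad block has rank at most
\begin{equation}\label{eq:low}
 2^{|E|}m^{|E|-D}.
\end{equation}

We now construct the matching instance. For a vertex $v$ of $\Gamma$, let $E(v)$
be its set of edges, and let $x|_v$ be the restriction of $x$ to $E(v)$. For
each pigeon $v$ and each $a\in[m]^{E(v)}$, there is a left vertex $(v,a)$ and a
\emph{private} right vertex for it. For each hole $u$ and each
$b\in[m]^{E(u)}$, there is a right vertex $(u,b)$. We take
$N=\lfloor n/(2m^\Delta)\rfloor$ and pad both sides to $n$ vertices.

Each $x$ defines a perfect matching $\pi_x$. If $a$ differs from $x|_v$ on
exactly one edge $e=(v,u)$, match $(v,a)$ to $(u,b)$, where $b$ is $x|_u$ with
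its entry at $e$ replaced by $a_e$. Otherwise match $(v,a)$ to its private
vertex. This is injective, because comparing $b$ with $x|_u$ recovers $e$ and
$a_e$, and hence $v$ and $a$. Match the padding vertices on the left to the
unused right vertices in any way.

Each $y$ defines a cut $C_y$, which consists of $(v,y|_v)$ for every pigeon $v$
and $(u,y|_u)$ for every hole $u$. There are more pigeons than holes, so
$G_{C_y}$ has no perfect matching.

Consider an edge of $\pi_x$ that is absent from $G_{C_y}$, and let $z=z(x,y)$.
Its left end is $(v,y|_v)$ for some pigeon $v$. If its right end is private,
then the number of true edges of $z$ at $v$ is not one, so $z$ is bad on $E(v)$.
Otherwise its right end is $(u,b)$ with $b\ne y|_u$. For $e=(v,u)$ we have
$z_e=1$ and $b_e=y_e$, and $b$ agrees with $x$ elsewhere. So $z$ has a second
true edge at $u$, and is bad on $E(u)$. In both cases, $z$ is bad on a set $J$
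of at most $\Delta$ variables that depends only on the edge considered.

Take a tiling of $\match_n$ with $t$ terms. Evaluate it on the pairs
$(\pi_x,G_{C_y})$, and multiply entrywise by $\Phi$. This writes $\Phi$ as a sum
of $t$ matrices, each obtained by scaling the rows and columns of $\Phi$. By the
previous paragraph, each is supported on at most $m^{2\Delta}$ disjoint bad
blocks. From \eqref{eq:high} and \eqref{eq:low},
\[
 t\ge m^{D-2\Delta}4^{-|E|}\ge2^{|E|}m^{-2\Delta}=2^{\Omega(n)}.
\]
For the upper bound, Hall's theorem expresses $\match_n$ as a monotone CNF with
at most $4^n$ clauses, and span programs simulate monotone formulas.
\end{proof}

We can now state the main result for decompositions.

\begin{corollary}\label{cor:one}
There is a constant $c>0$ such that the following holds for all large $n$, with
$q=\lfloor n^{1/40}\rfloor$. Every decomposition of \alldiff on $n$ variables
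with cost $S\le2^{cn^{1/40}}$ has a rule $g$ such that $\match_q$ is the
majority of $O(q^2)$ functions, each an $S^{O(1)}$-test of $g$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:circuit} and Theorem~\ref{thm:main} give such a gate $g$. We show
that it is a rule. An $L$-test of a gate of fan-in $r$ is a monotone DNF with at
most $L^r$ terms, one for each choice of $r$ terms whose weights pass the test.
If $r$ is bounded by a constant, \eqref{eq:compose} gives
$\til_\F(\match_q)\le S^{O(1)}$. For $r\le2$ and small $c$, this contradicts
Theorem~\ref{thm:span}.
\end{proof}

Call a class of propagators \emph{elementary} if its rules are computed by
general monotone circuits of bounded fan-in and of size polynomial in the size
of the propagator. Clauses are elementary, and so is any propagator with a
polynomial size CNF decomposition \cite{BKNW}. So are the bounds propagators for
linear inequalities with arbitrary coefficients (Example~\ref{ex:bounds}), and
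all propagators on a bounded number of interval variables, such as one for
$Y_1Y_2=Z$.

\begin{corollary}\label{cor:lower}
Fix an elementary class. Every decomposition of \alldiff on $n$ variables into
propagators of this class and Gaussian rules has cost $2^{\Omega(n^{1/40})}$.
Different rules may use different fields. If all domains are given in extension,
the same bound holds for the size, whatever the number of rounds.
\end{corollary}

\begin{proof}
Let $S$ be the cost. In the circuit of Lemma~\ref{lem:circuit}, replace each
elementary rule by its circuit. The result has size $s=S^{O(1)}$. If $s>2^q$ we
are done. Otherwise, let $g$ be the gate given by Theorem~\ref{thm:main}. By
Theorem~\ref{thm:span}, it suffices to show $\til_\F(\match_q)\le S^{O(1)}$ for
one field $\F$. For a gate of bounded fan-in we showed this above.

Suppose then that $g$ is a Gaussian rule over $\F$, with equations
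$a_i\cdot\zeta=b_i$ for $i=1,\ldots,t$, where $t\le S$. If $g(x)=1$, choose a
solution $\zeta(x)$ of the equations active under $x$. If $g(y)=0$, choose
coefficients $v_i(y)$ that combine the equations active under $y$ into $0=1$.
Then
\[
 \sum_{i=1}^t\bigl(b_i-a_i\cdot\zeta(x)\bigr)\,v_i(y)=1 .
\]
A term is non-zero only if its equation is active under $y$ and not under $x$.
Its literal is then present in $x$ and absent in $y$. So $\til_\F(g)\le S$. The
arguments of $g$ are Boolean, so a test of $g$ is $g$ applied to monotone DNFs,
or a constant. The required bound follows from \eqref{eq:compose}.
\end{proof}

The bound also holds for constraints that have \alldiff as a special case, such
as \gcc.

\section{Conclusions and Future Work}

We have shown that whether \alldiff has a small decomposition into a library of
propagators is governed by the members of the library taken one at a time. We
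have also determined the monotone span program size of perfect matching, up to
the constant in the exponent. As a result, clauses, Gaussian elimination and the
usual bounds propagators cannot, even together, replace a matching algorithm at
polynomial cost.

We have not optimized the exponent $1/40$. It would be interesting to know
whether the loss in Theorem~\ref{thm:main} can be made linear, which would give
a bound of $2^{\Omega(n)}$ in Corollary~\ref{cor:lower}. Our results say nothing
about bounds propagation that is allowed an unlimited number of rounds, or about
clause learning. In particular, we do not know whether \alldiff has a polynomial
size CNF encoding on which every dis-entailed set of domains has a short
resolution refutation.

\end{document}
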